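# Newtonian Quantile Regions: The Unique Concave Depth with Exact Probability Contents, and Multiple-Output Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspace depth is concave in the underlying distribution, so its regions survive the pooling of conditional distributions on which local regression relies. Their probability contents, however, are unknown. Center-outward quantile regions have exact contents, but we show that their depth is not concave. We prove that, in every dimension $d\ge2$, exactly one isometry-invariant depth has both properties. It is defined through the Newtonian potential, although the axioms mention no differential equation and assume no continuity. Its regions are nested, need not be convex, and are the usual ellipsoids under elliptical distributions. For bounded densities with compact support, they determine the distribution and minimize an explicit extension of the Koenker–Bassett check function. We estimate the regression region of a given order at the minimax rate, up to logarithms, assuming regularity in the covariates for that one region only.

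## 1. Introduction

### 1.1. Quantile regions, probability contents, and pooling

The quantile regression of Koenker and Bassett (1978) rests on two facts about univariate quantiles. The first is that they have known probability contents: the interval between the quantiles of orders $(1\mp\tau)/2$ has probability $\tau$ under every continuous distribution. The second is that they survive pooling: a point that lies in this interval for each of several distributions also lies in it for their mixture. Local methods, from Stone (1977) on, work with mixtures of conditional distributions. The second fact explains why a quantile curve can be estimated under smoothness assumptions on that curve alone (Chaudhuri, 1991).

For a response in $\mathbb R^d$, $d\ge2$, the two facts have led to separate theories. The regions of halfspace depth (Tukey, 1975), used for regression by Hallin, Paindaveine and Šiman (2010) and Hallin et al. (2015), survive pooling, but their contents depend on the distribution. This defect led del Barrio, González-Sanz and Hallin (2022) to base multiple-output regression on the center-outward quantiles of Chernozhukov et al. (2017) and Hallin et al. (2021). They obtained consistent estimators of nested regions with exact conditional contents.

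Their method has since been extended to manifolds (Hallin and Liu, 2024). Transport-based regions have also been given finite-sample coverage (Ndiaye, 2025), and the influence function of transport quantiles is now known (González-Sanz et al., 2026). Exact contents can alternatively be obtained by relabeling the regions of an existing depth (Hallin and Konen, 2024). None of these constructions is designed to retain the second fact. We ask whether any concept retains both.

Let $\mathcal P$ be the set of absolutely continuous distributions on $\mathbb R^d$. A *depth* is any assignment of a Borel function $D(\cdot\,;P):\mathbb R^d\to[0,1]$ to each $P\in\mathcal P$. Its region of order $\tau$ is $\{D(\cdot\,;P)\ge1-\tau\}$. Consider three requirements.

- **(Q1) Exact contents.** $P\{D(\cdot\,;P)\ge1-\tau\}=\tau$ for all $P\in\mathcal P$ and $\tau\in(0,1)$.
- **(Q2) Concavity.** For every $y$, the map $P\mapsto D(y;P)$ is concave on $\mathcal P$.
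- **(Q3) Invariance.** $D(Ty;T\#P)=D(y;P)$ for all $y$, all $P$ and every isometry $T$.

Requirement (Q2) is the quantitative form of pooling: the depth of a point in a pooled population is at least its average depth in the subpopulations. Halfspace depth and spatial depth satisfy (Q2) and (Q3). The center-outward depth $1-|\mathbf F_\pm|$, where $\mathbf F_\pm$ is the center-outward distribution function, satisfies (Q1) and (Q3). On the real line, $1-|2F-1|$ satisfies all three.

Our main result is that, for every $d\ge2$, **the three requirements have exactly one solution**, up to $P$-null sets. The depth of $y$ is the largest mass of a subpopulation whose Newtonian potential is minimal at $y$. This solution comes with a check function, and it allows nonparametric regression one order $\tau$ at a time, as in the univariate theory.

Existence rests on classical facts about the obstacle problem, which we credit in Section 4.1. The difficult part is uniqueness, because the Laplacian has to be extracted from (Q1)–(Q3).

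### 1.2. Outline of the paper

Section 2 contains the population results: the characterization, the properties of the regions, and the check function. Section 3 constructs empirical regression regions and gives their rate of convergence. Section 4 discusses related work and limitations. All proofs are in the Appendix.

## 2. Newtonian quantile regression

### 2.1. Notation

Throughout, $d\ge2$, and a distribution $P\in\mathcal P$ is identified with its density $p$. We write $\|f\|$ for the $L^1$ norm, $|A|$ for Lebesgue measure and $B(z,r)$ for an open ball. Let $L^1_+$ be the cone of nonnegative integrable functions, and $\mathcal F$ the subcone of bounded functions with compact support. A *domain* is a bounded connected open set with smooth boundary and connected complement.

Let $\Gamma$ be the fundamental solution of the Laplacian. Thus $\Gamma(y)=(2\pi)^{-1}\log|y|$ for $d=2$, and $\Gamma(y)=-c_d|y|^{2-d}$ with $c_d>0$ for $d\ge3$. The potential of a compactly supported function or measure $h$ is $V_h=\Gamma*h$. For $h\in\mathcal F$, it is $C^1$, belongs to $W^{2,2}_{\rm loc}$ and satisfies $\Delta V_h=h$.

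We use the following classical facts (Landkof, 1972; Saff and Totik, 1997). A nonpolar compact set $L$ carries a unique probability measure $\omega_L$ of finite energy whose potential equals a constant $R(L)$ on $L$, outside a polar set. This is its *equilibrium measure*. Polar sets are Lebesgue-null. The function
$$g_L=V_{\omega_L}-R(L)$$
is nonnegative, and positive on the unbounded component of $L^c$. If $L$ is the closure of a domain $\Omega$, then $g_L$ is continuous and vanishes on $L$, and $\omega_L$ has a positive density on $\partial\Omega$. We then write $\omega_\Omega$, $g_\Omega$ and $R(\Omega)$.

### 2.2. Newtonian depth and quantile regions

For $h\in\mathcal F$, let $\operatorname{Med}(h)$ be the set of global minimizers of $V_h$. On the real line, where $\Gamma(y)=|y|/2$, this would be the set of medians of $h$.

**Definition 2.1.** The *Newtonian depth* of $y$ with respect to $f\in L^1_+$ is
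$$\mathrm{ND}(y;f)=\sup\{\|h\|:\ h\in\mathcal F,\ h\le f,\ y\in\operatorname{Med}(h)\}.\tag{2.1}$$
The *Newtonian quantile region* of order $\tau\in(0,1)$ of $p\in\mathcal P$ is
$$\mathbb C_\tau(p)=\{y:\mathrm{ND}(y;p)\ge1-\tau\}.$$
If $Y$ has conditional density $p_x$ given $X=x\in\mathbb R^m$, we put $\mathbb C(\tau\,|\,x)=\mathbb C_\tau(p_x)$. The graph of $x\mapsto\mathbb C(\tau\,|\,x)$ is the *regression tube* of order $\tau$.

The regions are nested, and equivariant under isometries and dilations. For $d=1$, formula (2.1) would give $1-|2F(y)-1|$.

**Theorem 2.2.** *The Newtonian depth satisfies (Q1)–(Q3). Conversely, if a depth $D$ satisfies (Q1)–(Q3), then, for every $P\in\mathcal P$,*
$$D(\cdot\,;P)=\mathrm{ND}(\cdot\,;P)\qquad P\text{-almost everywhere.}$$

The regions have several properties that were not asked for.

**Proposition 2.3.** *Let $p,q\in\mathcal P$ and $\tau\in(0,1)$.*

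*(i) If $p\in\mathcal F$, then $\mathbb C_\tau(p)$ is the only compact set $K$ such that*
$$P(K)=\tau\quad\text{and}\quad K=\operatorname{Med}(p\mathbf 1_{K^c}).$$
*Its complement is connected.*

*(ii) If $p,q\in\mathcal F$ have the same regions of every order, then $p=q$.*

*(iii) If $P$ is elliptical, then $\mathbb C_\tau(p)$ is, up to a $P$-null set, a Mahalanobis ellipsoid of probability $\tau$.*

*(iv) $P\big(\mathbb C_\tau(p)\,\triangle\,\mathbb C_\tau(q)\big)\le3\|p-q\|$.*

Part (i) extends the fact that an equal-tailed interval is the median set of the two tails. The proof of Theorem 2.2 also yields two impossibility results.

**Corollary 2.4.** *(i) The center-outward depth does not satisfy (Q2). (ii) No affine-invariant depth satisfies both (Q1) and (Q2).*

Thus halfspace depth cannot be repaired. No modification that keeps concavity and affine invariance can have exact contents.

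### 2.3. A check function for regions

For a nonpolar compact set $L$ with connected complement, define
$$\rho_\tau(y,L)=g_L(y)+(1-\tau)R(L).\tag{2.2}$$
The first term penalizes an observation outside $L$, and the second penalizes the size of $L$. For an interval $L=[l,r]$ of the real line, (2.2) becomes
$$\tfrac12\operatorname{dist}(y,L)+\tfrac14(1-\tau)(r-l).$$
This is half the sum of the Koenker–Bassett losses of orders $(1\mp\tau)/2$ at the two endpoints.

**Theorem 2.5.** *Let $Y$ have density $p\in\mathcal F$. Put $K=\mathbb C_\tau(p)$, $h=p\mathbf 1_{K^c}$ and $v=V_h-\min V_h$. For every $L$ as above,*
$$\mathrm E\rho_\tau(Y,L)-\mathrm E\rho_\tau(Y,K)=\int_K g_L\,dP+\int v\,d\omega_L\ \ge0,$$
*and equality implies $P(K\triangle L)=0$.*

When the conditional densities are in $\mathcal F$, the regression tube therefore minimizes the conditional expected loss at every $x$. Any correctly specified model for that one tube, linear or not, is identified by (2.2).

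## 3. Empirical Newtonian quantile regression

### 3.1. Empirical conditional regions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Fix $x_0\in\mathbb R^m$, an exponent $\beta\in(0,1]$ and a bandwidth $b>0$.

*Step 1.* Let $J=\{j:|X_j-x_0|^\beta\le b\}$ and $N=\#J$. With $\chi_b$ the uniform density on $B(0,b)$, put
$$\hat p=\frac1N\sum_{j\in J}\chi_b(\cdot-Y_j).$$

*Step 2.* Put $\widehat{\mathbb C}=\mathbb C_\tau(\hat p)$, or $\widehat{\mathbb C}=\emptyset$ if $N=0$.

By the proof of Lemma A.1, $\widehat{\mathbb C}=\operatorname{Med}(\hat h)$, where $\hat h$ maximizes $\int hV_h$ subject to $0\le h\le\hat p$ and $\|h\|=1-\tau$. This is a concave quadratic program.

### 3.2. Consistency and minimax rates

By Proposition 2.3(iv), any $L^1$-consistent estimator of $p_x$ gives consistent regions and conditional contents, uniformly in $\tau$. No condition on supports or moments is needed.

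Concavity gives more: the region can be estimated even when $p_{x_0}$ cannot. Write
$$K=\mathbb C(\tau\,|\,x_0),\qquad G_r=\{y:\operatorname{dist}(y,\partial K)\le r\}.$$

**Assumption (T).** *For a constant $\Lambda\ge1$, all $x\in\mathbb R^m$ and all $r\in(0,1]$:*

*(a) $\Lambda^{-1}\mathbf 1_{B(0,1)}\le p_x\le\Lambda\mathbf 1_{B(0,\Lambda)}$;*

*(b) $\mathbb P(|X-x_0|\le r)\ge r^m/\Lambda$;*

*(c) $|G_r|\le\Lambda r$;*

*(d) $\mathbb C(\tau\,|\,x)\,\triangle\,K\subset G_{\Lambda|x-x_0|^\beta}$.*

Condition (c) bounds the size of the contour. Condition (d) says that the tube of order $\tau$ is Hölder at $x_0$. The conditional densities may be discontinuous in both $x$ and $y$, and nothing is assumed about the other tubes. We measure the error in the window where the densities are bounded below:
$$\mathcal R_n(\widetilde{\mathbb C})=\sup\ \mathrm E\,\big|(\widetilde{\mathbb C}\,\triangle\,K)\cap B(0,1)\big|,$$
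where the supremum is over all models satisfying (T).

**Theorem 3.1.** *Let $\Lambda$ be sufficiently large, depending on $d,m,\tau$, and take $b=(\log^3n/n)^{\beta/(d\beta+m)}$. There are constants $c,C>0$, depending only on $d,m,\tau,\beta,\Lambda$, such that, for all large $n$,*
$$c\,n^{-\beta/(d\beta+m)}\ \le\ \inf_{\widetilde{\mathbb C}}\mathcal R_n(\widetilde{\mathbb C})\ \le\ \mathcal R_n(\widehat{\mathbb C})\ \le\ C\Big(\frac{\log^3n}{n}\Big)^{\beta/(d\beta+m)}.$$
*The infimum is over all estimators.*

For $d=2$, the exponent is $\beta/(2\beta+m)$, the same as for a real-valued regression function (Stone, 1980). Up to logarithms, a bivariate region of unknown shape is no harder to estimate than a conditional mean.

## 4. Some concluding remarks

### 4.1. Relation to the literature on potential theory and scoring functions

The sets in Proposition 2.3(i) are known in analysis. They are coincidence sets of an obstacle problem. They appear in partial balayage (Gustafsson and Sakai, 1994), as contracting Hele-Shaw bubbles (Entov and Etingof, 1991), and as Coulomb gas droplets (Hedenmalm and Makarov, 2013). Lemma A.1 is a version of the standard existence and comparison results, proved here for completeness.

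The expectation of (2.2) is a multiple of the Mhaskar–Saff functional (Saff and Totik, 1997, Chapter IV), and Theorem 2.5 recasts its extremal property as a statement about a loss function. Formula (2.1) has the form of zonoid depth (Koshevoy and Mosler, 1997), with $\operatorname{Med}$ in place of the mean. To our knowledge, the use of these sets as quantile regions is new, as are the uniqueness in Theorem 2.2, Corollary 2.4 and Theorem 3.1.

Scoring functions for prediction intervals are studied by Fissler et al. (2021). Those of Meng et al. (2020) elicit multivariate level sets, which are indexed by a level rather than by a probability. Hinge losses that prescribe the content of a set within a chosen kernel class are used in one-class classification (Schölkopf et al., 2001).

### 4.2. Conclusions and perspectives

Exact contents and concavity are compatible, and together with Euclidean invariance they leave no choice. The resulting concept has costs. It is not affine invariant, the empirical distribution must be smoothed, and the regions of a distribution with separated clusters can be disconnected. Unlike the center-outward map, it does not provide multivariate signs.

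Three questions remain open here. We do not know whether uniqueness persists when (Q2) is weakened to quasi-concavity. We do not know whether the logarithm in Theorem 3.1 is needed. Finally, the sampling theory of parametric tubes fitted by (2.2) has yet to be developed.

## Appendix

### A.1. Proofs for Section 2

We first state four lemmas, which are proved in Section A.3.

**Lemma A.1.** *Let $f\in\mathcal F$ and $0<a<\|f\|$. There is a compact set $K$ such that $h=f\mathbf 1_{K^c}$ satisfies $\|h\|=a$ and $\operatorname{Med}(h)=K$. Any such $K$ equals $\{\mathrm{ND}(\cdot\,;f)\ge a\}$. It has connected complement and lies in every closed ball containing the support of $f$.*

In the next three lemmas, $D$ is an arbitrary depth satisfying (Q1)–(Q3). Extend it to $L^1_+$ by $D_f(y)=\|f\|\,D(y;f/\|f\|)$ and $D_0=0$. Then
$$D_{f+g}\ge D_f+D_g\ge D_f,\qquad\int_{\{D_f<a\}}f=a\quad(0\le a\le\|f\|).\tag{A.1}$$
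For $0<t\le\|f\|$, the *core* of $f$ with mass $t$ is
$$c_t(f)=f\,\mathbf 1\{D_f\ge\|f\|-t\}.$$
Call $h\in L^1_+$ *neutral* for a Borel set $A$ if $c_t(f+h)=c_t(f)$ whenever $c_t(f)$ vanishes a.e. outside $A$. Let $\mathcal N(A)$ be the set of such $h$.

**Lemma A.2.** *(i) $\|c_t(f)-c_t(g)\|\le2\|f-g\|$ whenever both cores are defined.*

*(ii) $\mathcal N(A)$ is a closed convex cone in $L^1$. It decreases as $A$ increases, and is equivariant under isometries.*

*(iii) If $0<a<\|f\|$, then $f\mathbf 1\{D_f<a\}$ is neutral for $\{f>0,\ D_f\ge a\}$.*

Let $\eta_s$ be a smooth radial probability density, supported in $\overline B(0,s)$ and positive at $0$. For a domain $\Omega$, put $\Omega_r=\{y\in\Omega:\operatorname{dist}(y,\partial\Omega)>r\}$. The Newtonian kernel first appears in the next lemma, through rotation invariance.

**Lemma A.3.** *(i) If $h\in L^1_+$ is radial about $z$ and vanishes on $B(z,r)$, then $h\in\mathcal N(B(z,r))$.*

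*(ii) If $h\in C_c^\infty\cap\mathcal N(B(z,r))$ vanishes on $B(z,r)$, then $\nabla V_h(z)=0$.*

*(iii) For every domain $\Omega$ and $0<s<r$, we have $\omega_\Omega*\eta_s\in\mathcal N(\Omega_r)$.*

The last lemma allows us to compare the values of a potential at two distant points.

**Lemma A.4.** *Let $B_j=B(z_j,\delta)$, $j=1,2$, with $|z_1-z_2|>4\delta$. Let $\delta'<\delta$, and let $E_j\subset B(z_j,\delta')$ be Borel sets with $|E_1|=|E_2|\ge\frac56|B_1|$. There are a function $u$ with $|u|\le1$, and nonnegative measures $\lambda_j$ on $\partial B_j$ with a common mass $\gamma$, such that:*

*(i) $\int uh\ge0$ for $h\in\mathcal N(E_1)$, and $\int uh\le0$ for $h\in\mathcal N(E_2)$;*

*(ii) $\int_{B_1}u-\int_{B_2}u\ge|B_1|/2$;*

*(iii) $u=V_{\lambda_2}-V_{\lambda_1}$ a.e. outside $B_1\cup B_2$.*

**Proof of Theorem 2.2.** *Existence.* The function $\mathrm{ND}(y;\cdot)$ is positively homogeneous. It is superadditive because $\operatorname{Med}(h)\cap\operatorname{Med}(h')\subset\operatorname{Med}(h+h')$. This gives (Q2), and (Q3) holds because $\Gamma$ is radial.

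For $f\in\mathcal F$, Lemma A.1 shows that $\mathrm{ND}(\cdot\,;f)$ is Borel and that
$$\int_{\{\mathrm{ND}(\cdot;f)>a\}}f=(\|f\|-a)_+,\qquad a>0.$$
For $f\in L^1_+$, put $f_k=\min(f,k)\mathbf 1_{B(0,k)}$. By (2.1), $\mathrm{ND}(\cdot\,;f_k)$ increases to $\mathrm{ND}(\cdot\,;f)$. Monotone convergence extends the identity to $f$, which proves (Q1).

*Uniqueness.* Let $f\in\mathcal F$ and $0<a<\|f\|$. Put
$$h=f\mathbf 1\{D_f<a\},\qquad A=\{f>0,\ D_f\ge a\}.$$
Let $z_1$ be a Lebesgue density point of $A$, and let $z_2\ne z_1$ be arbitrary. We claim that $V_h(z_1)\le V_h(z_2)$.

For every small $\delta$, and $\delta'$ close to $\delta$, Lemma A.4 applies to $E_1=A\cap B(z_1,\delta')$ and $E_2=E_1+z_2-z_1$. The constants below do not depend on $\delta$.

We first bound $\gamma$ from below. The annulus
$$S=\big\{y:\big||y-z_2|-|z_1-z_2|\big|<\delta\big\}$$
contains $B_1$ and is disjoint from $B_2$. By Lemma A.3(i), $\mathbf 1_S\in\mathcal N(E_2)$, so $\int_Su\le0$. Hence
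$$\int_{B_1}u\le\int_{S\setminus B_1}|u|\le\int_S\big(|V_{\lambda_1}|+|V_{\lambda_2}|\big)\le C\gamma\delta.$$
The last step holds because the integrals of $|\Gamma(\cdot-w)|$ over the spheres making up $S$ are bounded, uniformly for $w$ in a bounded set. In the same way, $-\int_{B_2}u\le C\gamma\delta$. Lemma A.4(ii) now gives $\gamma\ge c\delta^{d-1}$.

By Lemma A.2, $h\in\mathcal N(E_1)$. Therefore
$$0\le\int uh=\int V_h\,d\lambda_2-\int V_h\,d\lambda_1+\int_{B_1\cup B_2}(u-V_{\lambda_2}+V_{\lambda_1})\,h.$$
Since $u$ and $h$ are bounded and $\Gamma$ is locally integrable, the last integral is $O(\delta^d)+o(\gamma)=o(\gamma)$. Divide by $\gamma$ and let $\delta\to0$. The claim follows from the continuity of $V_h$.

Thus almost every point of $A$ lies in $\operatorname{Med}(h)$, and so has Newtonian depth at least $\|h\|=a$. Taking $a$ rational gives $D_f\le\mathrm{ND}(\cdot\,;f)$ a.e. on $\{f>0\}$. Both functions have the same distribution under $f$, so they agree a.e. there.

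Finally, let $f\in L^1_+$. Then $D_f\ge D_{f_k}=\mathrm{ND}(\cdot\,;f_k)$ a.e. on $\{f_k>0\}$. Hence $D_f\ge\mathrm{ND}(\cdot\,;f)$ a.e. on $\{f>0\}$, and equality of distributions again forces equality. ∎

**Proof of Proposition 2.3.** Part (i) is Lemma A.1 with $a=1-\tau$.

(ii) Fix $k\ge2$. Let $K_0=\mathbb R^d$ and $K_k=\emptyset$, and for $0<i<k$ let $K_i$ be the common region of order $1-i/k$. Put $\xi_i=(p-q)\mathbf 1_{K_{i-1}\setminus K_i}$. Then $\int\xi_i=0$ and $\|\xi_i\|\le2/k$. By (i), $V_{\xi_i}$ is constant on $K_i$. So $\int V_{\xi_i}\xi_j=0$ for $j>i$, and by symmetry for all $j\ne i$. If the ball $B$ contains both supports, then
$$\int|\nabla V_{p-q}|^2=-\sum_i\int V_{\xi_i}\xi_i\le2\max_i\sup_B|V_{\xi_i}|.$$
The right side tends to $0$ as $k\to\infty$, because the $\xi_i$ are uniformly bounded and tend to $0$ in $L^1$, uniformly in $i$. Hence $p=q$.

(iii) Let $s(y)$ be the Mahalanobis radius of $y$. By Newton's theorem, an invertible affine image of the uniform distribution on a sphere is the equilibrium measure of the corresponding solid ellipsoid (see Khavinson and Lundberg, 2014). Its potential is therefore minimal throughout that ellipsoid. The function $\min(p,k)\mathbf 1\{s(y)<s(\cdot)<k\}$ is a mixture of such measures, so $y$ minimizes its potential. Letting $k\to\infty$ gives
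$$\mathrm{ND}(y;p)\ge P\{s(\cdot)>s(y)\}.$$
Both sides are uniformly distributed when $y\sim P$, so they agree $P$-a.e.

(iv) The left side is at most $\|p\mathbf 1_{\mathbb C_\tau(p)}-q\mathbf 1_{\mathbb C_\tau(q)}\|+\|p-q\|$. Apply Lemma A.2(i) with $D=\mathrm{ND}$. ∎

**Proof of Corollary 2.4.** (i) Fix $z$ with $|z|=1$. Let $P_1$ be uniform on $B(0,1)$, let $P_2$ be uniform on $\{3<|y-z|<4\}$, and put $P=(P_1+P_2)/2$. By Proposition 2.3(i), $\mathbb C_{1/2}(P)=\overline B(z,3)$.

Let $\nabla\varphi$ be the center-outward quantile map of $P$, that is, the gradient of a convex function pushing the spherical uniform distribution on the unit ball to $P$. Suppose that the center-outward depth satisfies (Q2). By Theorem 2.2, $\nabla\varphi$ then sends the mass in $\{|w|<1/2\}$ to $P_1/2$ and the remaining mass to $P_2/2$.

A gradient of a convex function pushing a given absolutely continuous measure to a given measure is a.e. unique (McCann, 1995). So both restrictions are the radial transports. This gives $\varphi(w)=\varphi_1(|w|)$ for $|w|<1/2$, and $\varphi(w)=\varphi_2(|w|)+\langle z,w\rangle$ for $1/2<|w|<1$. Such a function is discontinuous on $\{|w|=1/2\}$, a contradiction.

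(ii) Suppose that $D$ is such a depth. Then the cones $\mathcal N(A)$ are affine equivariant. Choose a domain $\Omega$ containing two points $z,z'$ of the first coordinate axis such that the segment $[z,z']$ meets $\partial\Omega$. For small $s$, the function $h=\omega_\Omega*\eta_s$ vanishes near $z$ and $z'$, and is neutral for balls around these points.

Apply Lemma A.3(ii) to the image of $h$ under $\operatorname{diag}(\varepsilon,1,\dots,1)$. Writing $y=(y_1,y')$, we obtain
$$\int\frac{\varepsilon y_1}{(\varepsilon^2y_1^2+|y'|^2)^{d/2}}\,h(z+y)\,dy=0.$$
Substitute $y'=\varepsilon|y_1|w$ and let $\varepsilon\to0$. Dominated convergence gives
$$\int_{\mathbb R}\operatorname{sign}(t)\,h(z+te_1)\,dt=0.$$
The same holds at $z'$. Subtracting shows that $h$ vanishes on $[z,z']$. But $h>0$ on $\partial\Omega$, a contradiction. ∎

**Proof of Theorem 2.5.** Since $p=p\mathbf 1_K+h$ and $\|h\|=1-\tau$, Fubini's theorem gives
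$$\mathrm E\rho_\tau(Y,L)=\int_Kg_L\,dP+\int V_{\omega_L}h=\int_Kg_L\,dP+\int v\,d\omega_L+\min V_h.$$
Both integrals on the right are nonnegative, and both vanish when $L=K$.

Suppose that they vanish for $L$. Since $g_L>0$ on $L^c$, the first gives $P(K\setminus L)=0$. The second shows that $\omega_L$ is carried by $K$. Then $g_L$ is harmonic, nonnegative and nonconstant on the connected set $K^c$, so it is positive there. Hence $L\setminus K$ is polar, and $P(L\setminus K)=0$. ∎

### A.2. Proofs for Section 3

For a compact set $A$, let $\mathcal U(A)$ be the class of functions in $H^1_{\rm loc}(\mathbb R^d)$ that take values in $[0,1]$ and are subharmonic outside $A$.

**Lemma A.5.** *Let $A$ be compact, and let $h\in\mathcal F$ satisfy $\|h\|=1-\tau$ and $A\subset\operatorname{Med}(h)$. Let $\hat p\in\mathcal F$ be a probability density, and let $0\le f\le\hat p$ vanish on $A$. Then*
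$$\int_{A\setminus\mathbb C_\tau(\hat p)}\hat p\ \le\ \sup_{u\in\mathcal U(A)}\int u\,(h-f).$$

**Proof of Theorem 3.1.** *Upper bound.* We have $nb^{d+m/\beta}=\log^3n$. By (T)(b) and Chernoff's inequality,
$$Nb^d\ge(2\Lambda)^{-1}\log^3n\tag{A.2}$$
outside an event of probability $O(b)$. The loss is bounded, so we may assume (A.2) and take all expectations conditionally on the covariates.

*Step 1: pooling.* For $j\in J$, put $K_j=\mathbb C(\tau\,|\,X_j)$. Define
$$A=\{y\in K:\operatorname{dist}(y,\partial K)\ge(\Lambda+2)b\},\qquad G=G_{(\Lambda+2)b}.$$
Then $|G|\le Cb$. Since $|K|\ge\tau/\Lambda$, the set $A$ is nonempty for large $n$. By (T)(d), every $K_j$ contains $A+B(0,2b)$. Put
$$f=\frac1N\sum_{j\in J}\mathbf 1\{Y_j\notin K_j\}\,\chi_b(\cdot-Y_j),\qquad h=\mathrm Ef=\frac1N\sum_{j\in J}(p_{X_j}\mathbf 1_{K_j^c})*\chi_b.$$
Both functions vanish at distance less than $b$ from $A$, and $\|h\|=1-\tau$. The potential of $p_{X_j}\mathbf 1_{K_j^c}$ is minimal throughout $K_j$, so $A\subset\operatorname{Med}(h)$. Lemma A.5 gives
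$$\int_{A\setminus\widehat{\mathbb C}}\hat p\le Z:=\sup_{u\in\mathcal U(A)}\int u\xi,\qquad\xi=h-f.$$

The function $\mathrm E(\hat p-f)$ has integral $\tau$, is at most $\Lambda$, and vanishes outside $A\cup G$. Hence $\mathrm E\int_A\hat p\ge\tau-Cb$. Since $\int_{\widehat{\mathbb C}}\hat p=\tau$,
$$\mathrm E\int_{A\triangle\widehat{\mathbb C}}\hat p=\tau-\mathrm E\int_A\hat p+2\,\mathrm E\int_{A\setminus\widehat{\mathbb C}}\hat p\le Cb+2\,\mathrm EZ.\tag{A.3}$$

*Step 2: the stochastic term.* Take a Whitney decomposition of $A^c$ into cubes $Q$ with
$$\operatorname{diam}Q\le\operatorname{dist}(Q,A)\le4\operatorname{diam}Q$$
(Stein, 1970, Chapter VI). Only the cubes meeting $\{y\in B(0,\Lambda+1):\operatorname{dist}(y,A)\ge b\}$ contribute to $Z$. They lie in a fixed ball $B$, and their side lengths satisfy $\ell_Q\ge c\,(b+\operatorname{dist}(y,\partial K))$ for all $y\in Q$. By (T)(c),
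$$\sum_Q\ell_Q^{d-1}\le C\int_B\frac{dy}{b+\operatorname{dist}(y,\partial K)}\le C\log n.\tag{A.4}$$

Fix one such cube, with side $\ell$. We use a Fourier splitting familiar from optimal matching (Bobkov and Ledoux, 2021). Let $(e_k)_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2(Q)$, and write $u_k,\xi_k$ for the coefficients.

Every $u\in\mathcal U(A)$ satisfies Caccioppoli's inequality $\int\psi^2|\nabla u|^2\le4\int u^2|\nabla\psi|^2$ for $\psi\in C_c^\infty(A^c)$. Thus $\int_Q|\nabla u|^2\le C\ell^{d-2}$, and so
$$\sum_k(1+|k|^2)\,u_k^2\le C\ell^d.$$
Extend $e_k$ by zero outside $Q$. Independence and (T)(a) give
$$\mathrm E\xi_k^2\le\frac\Lambda N\int(\chi_b*e_k)^2\le\frac\Lambda N,\qquad\sum_k\mathrm E\xi_k^2=\int_Q\operatorname{Var}f\le\frac{C\ell^d}{Nb^d}.$$
Use the first bound for $|k|\le\ell/b$ and the second for the other $k$. Since $\ell/b\ge c$,
$$\sum_k\frac{\mathrm E\xi_k^2}{1+|k|^2}\le\frac CN\Big(\frac\ell b\Big)^{d-2}\log n.$$
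By the Cauchy–Schwarz inequality,
$$\mathrm E\sup_{u\in\mathcal U(A)}\Big|\int_Qu\xi\Big|\le C\,b\,\ell^{d-1}\Big(\frac{\log n}{Nb^d}\Big)^{1/2}.$$
Summing over the cubes and using (A.2) and (A.4) yields $\mathrm EZ\le Cb$.

*Step 3: from mass to volume.* For $|y|<1-b$, we have $\mathrm E\hat p(y)\ge1/\Lambda$. Chernoff's inequality gives
$$\mathbb P\big(\hat p(y)<(2\Lambda)^{-1}\big)\le e^{-cNb^d}\le Cb.$$
Together with (A.3), this shows that $\mathrm E|(A\triangle\widehat{\mathbb C})\cap B(0,1)|\le Cb$. Since $K\setminus A\subset G$, the upper bound follows.

*Lower bound.* We use Assouad's method. Let $X$ be uniform on $B(x_0,1)$, and let $p^0=\kappa\mathbf 1_{B(0,1)}$ be the uniform density on the unit ball of $\mathbb R^d$. Put $r_0=\tau^{1/d}$. Let $v_0$ be the potential of $p^0\mathbf 1\{|y|>r_0\}$ minus its minimum. This radial function is $C^{1,1}$ and vanishes exactly on $\overline B(0,r_0)$.

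For small $\ell$, choose $I\ge c\ell^{1-d}$ disjoint balls $B(z_i,\ell)\subset B(0,1)$ with $|z_i|=r_0$. Let $\psi\in C_c^\infty(B(0,1))$ take values in $[0,1]$ and equal $1$ on $B(0,1/2)$. For $\sigma\in\{0,1\}^I$ and a small fixed $\varepsilon>0$, put
$$\Phi_{\sigma,x}(y)=y+\varepsilon\big(\ell-|x-x_0|^\beta\big)_+\sum_i\sigma_i\,\psi\Big(\frac{y-z_i}\ell\Big)\frac{z_i}{r_0}.$$
The map $\Phi=\Phi_{\sigma,x}$ is a diffeomorphism preserving each small ball, with $|\nabla\Phi-\mathrm{Id}|\le C\varepsilon$ and $|\nabla^2\Phi|\le C\varepsilon/\ell$. Define
$$p_{\sigma,x}=\Delta(v_0\circ\Phi)+\kappa\,\mathbf 1\{|\Phi|\le r_0\}\det\nabla\Phi.$$

Outside the small balls, $p_{\sigma,x}=p^0$. Inside them, $|\nabla v_0|\le C\ell$, so the chain rule gives $p_{\sigma,x}=\kappa+O(\varepsilon)$. The second summand has mass $\tau$. Since $v_0\circ\Phi-v_0$ has compact support, the first summand has mass $1-\tau$, and its potential is $v_0\circ\Phi$ plus a constant. By Proposition 2.3(i),
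$$\mathbb C_\tau(p_{\sigma,x})=\Phi_{\sigma,x}^{-1}\big(\overline B(0,r_0)\big).$$
The maps are uniformly bi-Lipschitz, and $|\Phi_{\sigma,x}-\Phi_{\sigma,x_0}|\le\varepsilon|x-x_0|^\beta$. Hence (T) holds when $\Lambda$ is large.

Flipping $\sigma_i$ changes $K$ only inside $B(z_i,\ell)$, by a set of volume at least $c\ell^d$. It changes the distribution of the sample by at most $Cn\ell^{d+m/\beta}$ in total variation. Choose $\ell$ so that this bound equals $1/2$. For any estimator, the expected error inside $B(z_i,\ell)$, averaged over the two values of $\sigma_i$, is then at least $c\ell^d/4$. Averaging over $\sigma$ and summing over $i$ gives a risk of at least $c'\ell$, and $\ell\asymp n^{-\beta/(d\beta+m)}$. ∎

### A.3. Proofs of Lemmas A.1–A.5

**Proof of Lemma A.1.** *Existence.* Let $B$ be a ball containing the support of $f$. The set $\{0\le h\le f,\ \|h\|=a\}$ is weakly compact in $L^2(B)$, and $h\mapsto V_h$ is a compact operator on that space. So $\int hV_h$ has a maximizer $h$ on this set. The first variation provides a constant $c$ such that
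$$V_h\ge c\ \text{ a.e. on }\{h>0\},\qquad V_h\le c\ \text{ a.e. on }\{h<f\}.$$

If $d=2$, then $V_h\to+\infty$ at infinity. If $d\ge3$, then $V_h$ is negative and tends to $0$. In both cases, $K=\operatorname{Med}(h)$ is nonempty and compact. By the strong minimum principle, $\partial K$ lies in the support of $h$. Hence $K\subset\overline B$ and $\min V_h\ge c$. It follows that $h=f$ a.e. outside $K$. On $K$, we have $h=\Delta V_h=0$ a.e., because the second derivatives of a $W^{2,2}_{\rm loc}$ function vanish a.e. on its level sets.

*Comparison.* Let $K$ and $h$ be any pair as in the statement, and put $v=V_h-\min V_h$. The function $v$ is subharmonic and vanishes exactly on $K$, so $K^c$ has no bounded component.

Let $0\le h'\le f$ with $\|h'\|=a$, and put $v'=V_{h'}-\min V_{h'}$. On the open set $\{v>v'\}\subset K^c$, we have $\Delta(v-v')=f-h'\ge0$. So $w=(v-v')_+$ is subharmonic on $\mathbb R^d$. Since the masses agree, $w(y)=\text{const}+O(|y|^{1-d})$ at infinity.

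The spherical means $\bar w(r)$ about a point of $K$ tend to $0$ as $r\to0$. They are nondecreasing and convex as a function of $\Gamma(re_1)$. If $w\not\equiv0$, this forces $\bar w(2r)-\bar w(r)\ge c'r^{2-d}$ for some $c'>0$ and all large $r$, which contradicts the expansion. Hence $v\le v'$, and $\operatorname{Med}(h')\subset K$. By rescaling $h'$, the same inclusion holds whenever $\|h'\|\ge a$.

For $f\in\mathcal F$, the supremum in (2.1) is attained, since weak-$*$ convergence in $\{0\le h\le f\}$ implies pointwise convergence of potentials. Thus $\{\mathrm{ND}(\cdot\,;f)\ge a\}\subset K$. The reverse inclusion is immediate. ∎

**Proof of Lemma A.2.** (i) The argument is in the spirit of Crandall and Tartar (1980). Suppose first that $f\le g$, and put $\delta=\|g-f\|$. By (A.1), both $c_t(f)$ and $c_t(g)$ are at most $c_{t+\delta}(g)$, whose mass is $t+\delta$. They therefore differ by at most $2\delta$ in $L^1$. In general, compare $f$ and $g$ with $\max(f,g)$.

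(ii) Stability under sums follows by applying the definition twice. Stability under positive multiples follows from $c_{\alpha t}(\alpha f)=\alpha c_t(f)$, and closedness from (i). The remaining assertions follow from the definition and (Q3).

(iii) Put $h=f\mathbf 1\{D_f<a\}$ and $A=\{f>0,\ D_f\ge a\}$. For $0<\varepsilon<1$, let $h_\varepsilon=h+\varepsilon f\mathbf 1_A\le f$. The set $\{D_{h_\varepsilon}<a\}$ contains $\{D_f<a\}$, and both have $h_\varepsilon$-mass $a$. Hence $D_{h_\varepsilon}\ge a$ a.e. on $A$.

Suppose that $c_t(g)$ vanishes outside $A$. By (A.1), $D_{g+h_\varepsilon}\ge\|g\|-t+a$ a.e. on $\{c_t(g)>0\}$. With $\delta=\varepsilon(\|f\|-a)$, this gives $c_t(g)\le c_{t+\delta}(g+h_\varepsilon)$. As in (i), it follows that $\|c_t(g)-c_t(g+h_\varepsilon)\|\le2\delta$. Let $\varepsilon\to0$ and use (i). ∎

**Proof of Lemma A.3.** We first show that every domain $\Omega$ has a probability measure $\omega$ on its boundary such that
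$$\omega*\eta_s\in\mathcal N(\Omega_r)\qquad(0<s<r).\tag{A.5}$$

Let $\kappa(r)$ be the depth of $0$ with respect to $\mathbf 1_{B(0,r)}$. By (A.1), some $y\in B(0,r/2)$ has positive depth with respect to $\mathbf 1_{B(0,r/2)}\le\mathbf 1_{B(y,r)}$. Monotonicity and translation invariance give $\kappa(r)>0$. They also give $D_{\mathbf 1_\Omega}\ge\kappa(r)$ on $\Omega_r$.

Put $h_a=a^{-1}\mathbf 1_\Omega\mathbf 1\{D_{\mathbf 1_\Omega}<a\}$. For each $r$ and all small $a$, this probability density vanishes on $\Omega_r$, and it belongs to $\mathcal N(\Omega_r)$ by Lemma A.2. Let $\omega$ be a weak limit point as $a\to0$. It is carried by $\partial\Omega$.

For small $a$ and $|z|\le s<r$, the translate $h_a(\cdot-z)$ lies in $\mathcal N(\Omega_{r-s}+z)\subset\mathcal N(\Omega_r)$. So does the average $h_a*\eta_s$, which converges in $L^1$ to $\omega*\eta_s$ along a subsequence. This proves (A.5).

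(i) If $\Omega$ is a ball, then $h_a$ is radial by (Q3), so $\omega$ is uniform on the sphere. Integrating (A.5) over the radius shows that $(h\mathbf 1\{|\cdot-z|>r+2s\})*\eta_s\in\mathcal N(B(z,r))$. Let $s\to0$.

(ii) Take $z=0$. Let $\mathcal L(A)$ be the $L^1$-closure of the vector space $\mathcal N(A)-\mathcal N(A)$. With $d\theta$ the uniform distribution on the unit sphere, put $H(s)=\int h(s\theta)\,\theta\,d\theta$. In polar coordinates,
$$\nabla V_h(0)=-\int_0^\infty H(s)\,ds.$$
Suppose that this vector is nonzero. We can then choose $\zeta\in\mathbb R^d$ so that
$$\phi(y)=\int_{|y|}^\infty\langle H(s),\zeta\rangle\,ds$$
equals $1$ on $B(0,r)$. The function $\phi$ is smooth, radial and compactly supported.

For every vector $e$, averaging over the orthogonal group gives
$$\int_{O(d)}h(Oy)\,\langle Oe,\zeta\rangle\,dO=\Big\langle e,\frac y{|y|}\Big\rangle\big\langle H(|y|),\zeta\big\rangle=-\partial_e\phi(y).$$
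Indeed, the component of $e$ orthogonal to $y$ contributes nothing, as one sees by composing $O$ with a reflection that fixes $y$. Every rotation of $h$ is neutral for $B(0,r)$, so $\partial_e\phi\in\mathcal L(B(0,r))$.

Take $|e|=r/4$ and $A=B(0,r/2)$. Then
$$\phi(\cdot-e)-\phi=-\int_0^1\partial_e\phi(\cdot-se)\,ds\in\mathcal L(A).$$
By (i), applied to positive and negative parts, $\phi-\mathbf 1_{B(0,r)}$ and its translate by $e$ also lie in $\mathcal L(A)$. Hence so does $\mathbf 1_{B(e,r)}-\mathbf 1_{B(0,r)}$. There are thus $h_k,h_k'\in\mathcal N(A)$ with
$$\big\|(\mathbf 1_{B(e,r)}+h_k)-(\mathbf 1_{B(0,r)}+h_k')\big\|\to0.$$
By (i) and neutrality, the cores with mass $|B(0,r/4)|$ of these two functions are $\mathbf 1_{B(e,r/4)}$ and $\mathbf 1_{B(0,r/4)}$, for every $k$. This contradicts Lemma A.2(i).

(iii) Let $\omega$ satisfy (A.5), and let $z\in\Omega$. For small $s$, the potentials of $\omega$ and $\omega*\eta_s$ agree near $z$, so (ii) gives $\nabla V_\omega(z)=0$. Hence $V_\omega$ is constant on $\Omega$. A smooth domain is not thin at its boundary points, so the subharmonic function $V_\omega$ takes the same value on $\partial\Omega$. Thus $\omega$ has finite energy and constant potential on $\overline\Omega$, which means that $\omega=\omega_\Omega$. ∎

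**Proof of Lemma A.4.** *Step 1: separation.* Put $t=|E_1|$. For $h_j\in\mathcal N(E_j)$, we have $c_t(\mathbf 1_{E_j}+h_j)=\mathbf 1_{E_j}$. By Lemma A.2(i), the convex set
$$\mathbf 1_{E_1}-\mathbf 1_{E_2}+\mathcal N(E_1)-\mathcal N(E_2)$$
is at $L^1$-distance at least $t$ from $0$. The Hahn–Banach theorem gives a function $u$ with $|u|\le1$ whose integral against every element of this set is at least $t$. Since the $\mathcal N(E_j)$ are cones, (i) follows. Taking $h_1=h_2=0$ gives
$$\int_{B_1}u-\int_{B_2}u\ge t-2(|B_1|-t)\ge|B_1|/2,$$
which is (ii).

*Step 2: harmonicity.* For $0\le s<\delta-\delta'$, put $Z_s=\overline B(z_1,\delta'+s)\cup\overline B(z_2,\delta'+s)$. Fix such an $s>0$, and let $u_s=u*\eta_s$. By (i) and Lemma A.3(iii),
$$\int u_s\,d\omega_\Omega=0\quad\text{for every domain }\Omega\supset Z_s.\tag{A.6}$$
We show by varying the domain that $\Delta u_s=0$ outside $Z_s$.

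Suppose that $\Delta u_s(y_0)\ne0$ for some $y_0\notin Z_s$. Choose a domain $\Omega\supset Z_s$ with $y_0\in\partial\Omega$. Let $H$ solve the exterior Dirichlet problem with boundary values $u_s$, with $H$ bounded if $d=2$ and vanishing at infinity if $d\ge3$. It is smooth up to the boundary, and we extend it smoothly into $\Omega$. By Liouville's theorem, $H=c+V_{\Delta H}$ for a constant $c$. For every domain $\Omega'\supset\Omega$, therefore,
$$\int H\,d\omega_{\Omega'}=c+R(\Omega')\int\Delta H.$$
If $d=2$, boundedness forces $\int\Delta H=0$. If $d\ge3$, then $c=0$ and $R(\Omega')\ne0$. In both cases, taking $\Omega'=\Omega$ and using (A.6) shows that $c=\int\Delta H=0$. So $w=u_s-H$ satisfies
$$\int w\,d\omega_{\Omega'}=0\quad\text{for every domain }\Omega'\supset\Omega.\tag{A.7}$$

The function $w$ vanishes on $\partial\Omega$. If its normal derivative is nonzero at some boundary point, then $w$ has a strict sign just outside $\overline\Omega$ near that point. Otherwise $\nabla w=0$ on $\partial\Omega$, and the second normal derivative of $w$ equals $\Delta u_s$ there. In that case $w$ has a strict sign just outside $\overline\Omega$ near $y_0$.

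In either case, form $\Omega'$ by pushing a small piece of $\partial\Omega$ outward into the set where $w$ has that sign. Since $\omega_{\Omega'}$ has a positive density, $\int w\,d\omega_{\Omega'}\ne0$. This contradicts (A.7).

Letting $s\to0$, we conclude that $\Delta u$ is supported in $Z_0$. Write $\Delta u=T_2-T_1$, where the distribution $T_j$ is supported in $\overline B(z_j,\delta')$. By Liouville's theorem, $u=c+\Gamma*\Delta u$. Applying (A.6) to large balls gives $c+\langle\Delta u,1\rangle\,\Gamma(re_1)=0$ for all large $r$. Hence
$$u=\Gamma*(T_2-T_1),\qquad\langle T_1,1\rangle=\langle T_2,1\rangle=:\gamma.\tag{A.8}$$

*Step 3: positivity.* Let $\Pi(y,\zeta)$ be the Poisson kernel of $B_2$. The function $k(\zeta)=\langle T_2,\Pi(\cdot,\zeta)\rangle$ is continuous on $\partial B_2$. Let $\lambda_2$ be the signed measure with surface density $k$. Then
$$\langle T_2,\psi\rangle=\int\psi\,d\lambda_2$$
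for every $\psi$ that is harmonic in $B_2$ and continuous on $\overline B_2$. In particular, $\lambda_2$ has total mass $\gamma$, and $\Gamma*T_2=V_{\lambda_2}$ outside $\overline B_2$. It remains to prove that $k\ge0$.

Fix $\zeta_0\in\partial B_2$ and a small $\varepsilon>0$. Choose a domain $\Omega$ that contains $\overline B_1$, is disjoint from $B_2$, and has $\partial B_2\setminus B(\zeta_0,\varepsilon)$ in its boundary. For example, take a shell around $B_2$ with a small opening at $\zeta_0$, and join it by a tube to a ball around $B_1$.

The function $g_\Omega$ vanishes on $B_1$ and is positive and harmonic in $B_2$. For small $s$, part (i), Lemma A.3(iii) and (A.8) give
$$0\le\int u\,(\omega_\Omega*\eta_s)=\langle T_2-T_1,\ g_\Omega*\eta_s\rangle=\langle T_2,g_\Omega\rangle=\int_{\partial B_2}k\,g_\Omega.$$
On $\partial B_2$, the function $g_\Omega$ is nonnegative, is not identically zero, and vanishes outside $B(\zeta_0,\varepsilon)$. Letting $\varepsilon\to0$ gives $k(\zeta_0)\ge0$.

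Define $\lambda_1$ from $T_1$ in the same way. Exchanging the two balls and replacing $u$ by $-u$ shows that $\lambda_1\ge0$. Now (A.8) gives (iii). ∎

**Proof of Lemma A.5.** Put $\hat K=\mathbb C_\tau(\hat p)$, $\hat h=\hat p\mathbf 1_{\hat K^c}$ and $S=A\setminus\hat K$. For $M>0$, minimize
$$\int|\nabla u|^2+M\int_{\hat K}u^2+M\int_S(1-u)^2$$
over $H^1_{\rm loc}(\mathbb R^d)$. Truncation and the direct method give a minimizer $u$ with values in $[0,1]$. It satisfies
$$\Delta u=\lambda:=M\big(u\mathbf 1_{\hat K}-(1-u)\mathbf 1_S\big),$$
so $u\in\mathcal U(A)$. Varying $u$ by constants gives $\int\lambda=0$. By Liouville's theorem, $u-V_\lambda$ is constant.

Let $v=V_h-\min V_h$ and $\hat v=V_{\hat h}-\min V_{\hat h}$. These nonnegative functions vanish on $A$ and $\hat K$, respectively. Since $\|h\|=\|\hat h\|$ and $\int\lambda=0$,
$$\int u(\hat h-h)=\int\lambda(\hat v-v)=-M\int_{\hat K}uv-M\int_S(1-u)\hat v\le0.$$
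Because $\hat p\ge\hat p\mathbf 1_S+f$, it follows that
$$\int_Su\hat p\le\int u(h-f)+\int_{\hat K}u\hat p.$$

The function $\mathbf 1_S$ can be approximated in $L^2$ by smooth compactly supported functions, so the minimum value is $o(M)$ as $M\to\infty$. Hence $u\to0$ in $L^2(\hat K)$ and $u\to1$ in $L^2(S)$. Letting $M\to\infty$ in the last display proves the lemma. ∎
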